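# How many points does vector monotonicity need? A sharp existence theorem for equilibrium problems given by a sum of two functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kassay and Miholca extended the Blum–Oettli existence theorem to weak vector equilibrium problems for a sum $g+h$, assuming a monotonicity inequality for $g$ on every finite set of points. We determine how many points are needed, for every proper convex ordering cone with nonempty interior. Let $m$ be the dimension of the span of the dual cone, and keep the convexity, semicontinuity and coercivity hypotheses of their theorem. Then sets of $k$ points guarantee a solution if and only if $k\ge m+1$. In particular, let $m$ hemicontinuous operators be given on a weakly compact convex set. If on any $m+1$ points one of them is monotone, the variational inequality of some convex combination is solvable. With $m$ points instead, even for Lipschitz operators in Hilbert space, it may be unsolvable for every nontrivial linear combination. For the strong problem with two criteria, the corresponding inequality on all finite sets does not guarantee a solution.

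**Keywords** Vector equilibrium problem · Essentially quasimonotone bifunction · Monotone operator · Variational inequality · Carathéodory's theorem

## 1 Introduction

Let $A$ be a convex subset of a real topological vector space $X$. The equilibrium problem for $f:A\times A\to\mathbb R$ asks for a point $\bar x\in A$ with $f(\bar x,y)\ge0$ for all $y\in A$. There are two classical routes to a solution. Ky Fan's inequality [6] uses upper semicontinuity in the first variable. The theory of Minty [13], Browder [4], and Hartman and Stampacchia [7] uses monotonicity, together with continuity along segments only. Blum and Oettli [3] joined the two routes by treating $f=g+h$, with $g$ of the second kind and $h$ of the first.

Now let $g,h$ take values in a space $Y$ ordered by a convex cone $K$ with nonempty interior. The weak vector equilibrium problem is to find $\bar x\in A$ such that

$$\text{(VEP)}\qquad g(\bar x,y)+h(\bar x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

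The strong problem has $-K\setminus\{0\}$ in place of $-\operatorname{int}K$.

It is not evident what monotonicity should mean here. Kazmi [11] assumed $g(x,y)+g(y,x)\in-K$, which makes all criteria monotone at once. Two-point conditions of pseudomonotone and quasimonotone type were studied in [2]. Kassay and Miholca [10] proved existence under the assumption that

$$\sum_{i=1}^k\lambda_i\,g\Big(x_i,\sum_{j=1}^k\lambda_jx_j\Big)\notin\operatorname{int}K \tag{1}$$

for every $k$, all $x_1,\dots,x_k\in A$ and all convex weights $\lambda_i$. They called this $K$-essential quasimonotonicity. The scalar version goes back to [15] and [8].

Condition (1) allows the well-behaved criterion to change from one configuration to another. The price is that configurations of every size must be inspected, whereas classical monotonicity involves only pairs. Would pairs suffice? If not, would some fixed number of points?

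The aim of this paper is to answer both questions for every cone. Let $d(K)$ be the dimension of the linear span of the dual cone. We prove that the theorem of [10] remains true with (1) assumed for a single value of $k$ if and only if

$$k\ge d(K)+1.$$

This threshold does not depend on $X$. It equals two in the scalar case. Pairs fail as soon as $d(K)\ge2$, and no finite number suffices if $d(K)=\infty$.

For sufficiency we show that, for bifunctions convex in the second argument and vanishing on the diagonal, (1) with $k=d(K)+1$ implies (1) for all $k$. Necessity requires more than a failure of this implication, since the problem itself must have no solution. We construct $m$ Lipschitz operators in Hilbert space whose violations of monotonicity occur on nested scales, so that $m$ points can never witness all of them. The idea of sending a zero to infinity along a closed curve comes from the fixed-point-free maps of Kakutani [9] and Klee [12]. Hypotheses asking only one of several maps to behave well on a given pair also occur in metric fixed point theory, see [1].

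Section 2 collects definitions and the result of [10] that we use. Section 3 proves sufficiency and derives consequences for variational inequalities and fixed points. Section 4 contains the Hilbert space construction, the resulting characterization, and a counterexample for the strong problem.

## 2 Preliminaries

Unless stated otherwise, $X$ and $Y$ are real topological vector spaces and $A\subset X$ is nonempty and convex. The convex cone $K\subset Y$ satisfies $0\in K$, $K\ne Y$ and $\operatorname{int}K\neq\emptyset$. Put

$$K^*=\{\xi\in Y^*:\xi\ge0\text{ on }K\},\qquad d(K)=\dim\operatorname{span}K^*\in\{1,2,\dots,\infty\}.$$

For a closed pointed cone with nonempty interior in $\mathbb R^m$ one has $d(K)=m$. The following facts are standard consequences of the separation theorem for open convex sets.

**Lemma 1**

(i) *A vector $y$ lies in $\operatorname{int}K$ if and only if $\xi(y)>0$ for all $\xi\in K^*\setminus\{0\}$.*

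(ii) *If a nonempty convex set $D\subset Y$ misses $-\operatorname{int}K$, then some $\xi\in K^*\setminus\{0\}$ is nonnegative on $D$.*

A map $F:A\to Y$ is *$K$-convex* if $\lambda F(x)+(1-\lambda)F(y)-F(\lambda x+(1-\lambda)y)\in K$ for $x,y\in A$ and $\lambda\in[0,1]$. It is *$K$-upper semicontinuous* at $x$ if, for each neighborhood $V$ of $F(x)$, one has $F(u)\in V-K$ for all $u$ near $x$. It is *$K$-lower semicontinuous* if $-F$ is $K$-upper semicontinuous. For $C\subset A$, the set $\operatorname{core}_AC$ consists of those $a\in C$ for which $C\cap(a,y]\ne\emptyset$ whenever $y\in A\setminus C$. In particular $\operatorname{core}_AA=A$.

**Definition 1** A bifunction $g:A\times A\to Y$ has *property $(Q_k)$* if (1) holds for all $x_1,\dots,x_k\in A$ and all $\lambda_1,\dots,\lambda_k\ge0$ with sum one. It is *$K$-essentially quasimonotone* [10] if it has $(Q_k)$ for every $k$.

Since weights may vanish, $(Q_{k+1})$ implies $(Q_k)$. We shall refer to the following assumptions.

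- **(A1)** $g$ is $K$-convex and $K$-lower semicontinuous in the second argument, and $g(x,x)\in K\cap(-K)$ for all $x\in A$. For all $x,y\in A$, the map $t\in[0,1]\mapsto g(ty+(1-t)x,y)$ is $K$-upper semicontinuous at $0$.
- **(A2)** $h$ is $K$-upper semicontinuous in the first argument and $K$-convex in the second, and $h(x,x)=0$ for all $x\in A$.
- **(A3)** There is a nonempty compact convex set $C\subset A$ such that each $x\in C\setminus\operatorname{core}_AC$ admits $a\in\operatorname{core}_AC$ with $g(x,a)+h(x,a)\in-K$.

**Theorem A** ([10, Theorem 1]) *If (A1)–(A3) hold and $g$ is $K$-essentially quasimonotone, then (VEP) has a solution in $C$.*

An important special case is $g(x,y)=T(x)(y-x)$, where each $T(x):X\to Y$ is linear. Write $D(x,y)=(T(x)-T(y))(x-y)$. For $z=\sum_j\lambda_jx_j$ we have

$$\sum_i\lambda_i\,g(x_i,z)=-\sum_{i<j}\lambda_i\lambda_j\,D(x_i,x_j). \tag{2}$$

So for such $g$, property $(Q_2)$ says exactly that $g(x,y)+g(y,x)\notin\operatorname{int}K$. The full condition amounts to monotonicity with a weight that depends on the base point.

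**Proposition 1** *The bifunction $g(x,y)=T(x)(y-x)$ is $K$-essentially quasimonotone if and only if for each $z\in A$ there is $\xi\in K^*\setminus\{0\}$ with $\xi(D(y,z))\ge0$ for all $y\in A$.*

*Proof* Suppose $z=\sum_i\lambda_ix_i$ has such a functional $\xi$. Then

$$\xi\Big(\sum_i\lambda_ig(x_i,z)\Big)\le\sum_i\lambda_i\,\xi\big(T(z)(z-x_i)\big)=0, \tag{3}$$

which gives (1).

Conversely, let $g$ be $K$-essentially quasimonotone, and suppose that a convex combination $\sum_i\mu_iD(y_i,z)$ lies in $-\operatorname{int}K$. Give $z$ the weight $1-s$ and $y_i$ the weight $s\mu_i$. The right side of (2) becomes

$$-s\Big[(1-s)\sum_i\mu_iD(y_i,z)+s\sum_{i<j}\mu_i\mu_jD(y_i,y_j)\Big].$$

This lies in $\operatorname{int}K$ for small $s>0$, a contradiction. Now apply Lemma 1(ii) to the convex hull of $\{D(y,z):y\in A\}$. ∎

The weight cannot in general be chosen independently of $z$.

*Example 1* Let $A=[-2,2]$ and $K=\mathbb R^2_+$. Take $b\in C^1(\mathbb R)$ supported in $[-\frac12,\frac12]$, with $|b|\le\frac12$ and $b'(0)<-2$. Put $T_1(x)=x+b(x+1)$ and $T_2(x)=x+b(x-1)$.

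For $z\ge0$ we have $(T_1(y)-T_1(z))(y-z)\ge0$ for all $y$, and for $z\le0$ the same holds for $T_2$. So Proposition 1 applies to $T=(T_1,T_2)$. However, every convex combination of $T_1$ and $T_2$ has negative derivative at $-1$ or at $1$.

## 3 Main results

In this section $m=d(K)$ is finite. Choose $\xi_1,\dots,\xi_m\in K^*$ forming a basis of $\operatorname{span}K^*$, and let $\pi=(\xi_1,\dots,\xi_m):Y\to\mathbb R^m$. Define

$$\Xi=\{\eta\in\mathbb R^m:\eta\cdot\pi(y)\ge0\text{ for all }y\in K\},\qquad P=\{a\in\mathbb R^m:\eta\cdot a>0\text{ for all }\eta\in\Xi\setminus\{0\}\}.$$

The elements of $K^*$ are exactly the functionals $\eta\cdot\pi$ with $\eta\in\Xi$. The cone $\Xi$ is closed and nonzero, so $P$ is an open cone with $0\notin P$. By Lemma 1(i),

$$y\in\operatorname{int}K\iff\pi(y)\in P. \tag{4}$$

We first need one linear map that supports all scalarizations of a $K$-convex function. This is a finite-dimensional form of vector subdifferentiability, see [14]. We include the proof. Polytopes carry their Euclidean topology.

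**Lemma 2** *Let $B\subset X$ be a polytope, $z$ a relative interior point of $B$, and $F:B\to Y$ a $K$-convex map. Then $\pi F$ is continuous at $z$. Moreover, there is a linear map $L:\operatorname{span}(B-z)\to\mathbb R^m$ such that*

$$\eta\cdot\pi F(y)\ge\eta\cdot\big(\pi F(z)+L(y-z)\big)\qquad\text{for all }y\in B,\ \eta\in\Xi.$$

*Proof* We may assume that $B$ is not a point. The coordinates $\xi_jF$ are finite convex functions, so $\pi F$ is Lipschitz near $z$. By Rademacher's theorem there are points $z_n\to z$ at which $\pi F$ has a derivative $L_n$. These derivatives are bounded, and we may assume $L_n\to L$.

For $\eta\in\Xi$ the function $\eta\cdot\pi F$ is convex. Hence

$$\eta\cdot\pi F(y)\ge\eta\cdot\big(\pi F(z_n)+L_n(y-z_n)\big).$$

Let $n\to\infty$. ∎

**Theorem 1** *Let $d(K)=m<\infty$. Let $g:A\times A\to Y$ be $K$-convex in the second argument, with $g(x,x)\in K\cap(-K)$ for all $x\in A$. If $g$ has $(Q_{m+1})$, then $g$ is $K$-essentially quasimonotone.*

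*Proof* Suppose that $z=\sum_{i=1}^n\lambda_ix_i$ is a convex combination with $\sum_i\lambda_ig(x_i,z)\in\operatorname{int}K$. After discarding zero weights, $z$ is a relative interior point of $B=\operatorname{co}\{x_1,\dots,x_n\}$.

Since $\pi g(z,z)=0$, Lemma 2 applied to $g(z,\cdot)$ gives a linear map $L$ with

$$\eta\cdot\pi g(z,y)\ge\eta\cdot L(y-z)\qquad(y\in B,\ \eta\in\Xi). \tag{5}$$

Put $a_i=\pi g(x_i,z)+L(x_i-z)\in\mathbb R^m$. The added linear terms have weighted sum zero, so $\sum_i\lambda_ia_i\in P$ by (4).

By Carathéodory's theorem for cones, this nonzero vector is a nonnegative combination of at most $m$ of the $a_i$. After normalization we obtain an index set $I$ with $|I|\le m$ and convex weights $(\mu_i)_{i\in I}$ such that

$$a:=\sum_{i\in I}\mu_ia_i\in P.$$

Let $\bar y=\sum_{i\in I}\mu_ix_i$ and $z_s=(1-s)z+s\bar y$ for $0<s<1$. The points $z$ and $x_i$ $(i\in I)$, with weights $1-s$ and $s\mu_i$, have barycenter $z_s$. There are at most $m+1$ of them, so

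$$w_s:=(1-s)g(z,z_s)+s\sum_{i\in I}\mu_ig(x_i,z_s)\notin\operatorname{int}K. \tag{6}$$

On the other hand, (5) gives $\eta\cdot\pi w_s\ge s\,\eta\cdot b_s$ for all $\eta\in\Xi$, where

$$b_s=(1-s)L(\bar y-z)+\sum_{i\in I}\mu_i\,\pi g(x_i,z_s).$$

By the continuity statement in Lemma 2, $b_s\to a$ as $s\to0$. Since $P$ is open, $b_s\in P$ for small $s$, and hence $\pi w_s\in P$. By (4), this contradicts (6). ∎

Combining Theorems 1 and A gives the existence result.

**Theorem 2** *Let $d(K)=m<\infty$. If (A1)–(A3) hold and $g$ has $(Q_{m+1})$, then (VEP) has a solution in $C$.*

*Remark 1* Theorem 1 needs no continuity assumption. In the scalar case it says the following. For $g$ convex in the second argument and vanishing on the diagonal, essential quasimonotonicity is equivalent to

$$\lambda g(x,z)+(1-\lambda)g(y,z)\le0\qquad\text{whenever }z=\lambda x+(1-\lambda)y,\ \lambda\in[0,1].$$

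For an operator $T:A\to X^*$, let $\mathrm{VI}(T,A)$ denote the problem of finding $x\in A$ with $\langle Tx,y-x\rangle\ge0$ for all $y\in A$. We call $T$ *monotone on a subset* $F$ if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y\in F$. We call $T$ *hemicontinuous* if it is weak\* continuous on segments.

**Corollary 1** *Let $A$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $T_1,\dots,T_m:A\to X^*$ be hemicontinuous. Suppose that on every set of at most $m+1$ points of $A$, at least one $T_j$ is monotone. Then $\mathrm{VI}(T,A)$ is solvable for some convex combination $T$ of $T_1,\dots,T_m$.*

*Proof* Give $X$ the weak topology. Take $K=\mathbb R^m_+$, $h=0$, $C=A$ and $g(x,y)=(\langle T_jx,y-x\rangle)_{j\le m}$. Then (A1)–(A3) hold, and (2) gives $(Q_{m+1})$. Let $\bar x$ be the solution provided by Theorem 2, and apply Lemma 1(ii) to the convex set $g(\bar x,A)$. ∎

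For continuous maps, this extends Browder's fixed point theorem [4] to finite families.

**Corollary 2** *Let $A$ be a nonempty bounded closed convex subset of a Hilbert space, and let $F_1,\dots,F_m:A\to A$ be continuous. Suppose that on every set of at most $m+1$ points, at least one $F_j$ is nonexpansive. Then some $x\in A$ belongs to $\operatorname{co}\{F_1x,\dots,F_mx\}$.*

*Proof* Corollary 1 with $T_j=I-F_j$ gives $x$ and convex weights $\alpha_j$ such that $\langle x-\sum_j\alpha_jF_jx,\,y-x\rangle\ge0$ for all $y\in A$. Take $y=\sum_j\alpha_jF_jx$. ∎

## 4 The case of Hilbert spaces

We now show that no point can be spared in Theorem 2 or Corollary 1. Hilbert spaces are real and are identified with their duals. We repeatedly use the following elementary fact. A point $x$ of the closed unit ball $U$ solves $\mathrm{VI}(T,U)$ exactly when

$$Tx+\theta x=0\quad\text{for some }\theta\ge0,\text{ with }\theta=0\text{ if }\|x\|<1. \tag{7}$$

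On a product of balls, a variational inequality is equivalent to (7) in each factor.

The basic building block is an operator without zeros that is locally monotone wherever it points toward the origin.

**Lemma 3** *Let $U$ be the closed unit ball of $H=L^2(\mathbb R)$. There are a Lipschitz map $N:U\to H$ with $\|N\|\le2$, a subset $\Gamma$ of the open unit ball with $0\in\Gamma$, and a $1$-Lipschitz function $\rho:U\to[0,1]$ positive on $\Gamma$, with the following properties.*

(i) *If $Nx+\theta x=0$ for some $\theta\ge0$, then $x\in\Gamma$.*

(ii) *$\mathrm{VI}(N,U)$ has no solution.*

(iii) *If $x,y\in U$ and $\|x-y\|<\rho(x)$, then*

$$\langle Nx-Ny,x-y\rangle\ge\max\{\|Nx\|,\|Ny\|\}^2\,\|x-y\|^2. \tag{8}$$

*Proof* Choose $\psi\in C_c^\infty(\mathbb R)$ with $\|\psi\|=1$ and $\|\psi'\|\le1$. For $q<1$ put

$$u(q)=\psi\big(\cdot+\log(1-q)\big),\qquad\sigma(q)=\frac1{1-q},\qquad c(q)=e^{-4\sigma(q)}.$$

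Then $u$ is a smooth curve in $H$, and

$$\|u\|=1,\qquad\langle u,u'\rangle=0,\qquad\|u'\|\le\sigma,\qquad c'=-4c\sigma^2.$$

Moreover $u(q)\rightharpoonup0$ as $q\to1$. Define

$$\Gamma=\{r\,u(r^2):0\le r<1\}.$$

This set is closed. Indeed, a norm limit along $r\to1$ would have norm one and would also equal the weak limit $0$.

Set

$$N_0x=c(q)\big(x-2u(q)\big)\quad\text{if }q=\|x\|^2<1,\qquad N_0x=0\quad\text{if }\|x\|=1,$$

$$Nx=N_0x+\operatorname{dist}(x,\Gamma)^2\,x .$$

The map $N_0$ is continuous on $U$. In the open ball it is of class $C^1$, with

$$N_0'(x)v=cv+2\langle x,v\rangle\big[c'(x-2u)-2cu'\big]. \tag{9}$$

This derivative is bounded because $c\sigma^2$ is bounded on $[0,1)$. Thus $N_0$ and $N$ are Lipschitz on $U$. Also $\|N\|\le3e^{-4}+1\le2$.

(i) If $\|x\|=1$, then $\operatorname{dist}(x,\Gamma)>0$, so $Nx+\theta x$ is a positive multiple of $x$ and cannot vanish. If $\|x\|^2=q<1$, the equation reads

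$$\big(c+\operatorname{dist}(x,\Gamma)^2+\theta\big)x=2c\,u(q).$$

So $x$ is a positive multiple of $u(q)$ with norm $\sqrt q$. That is, $x\in\Gamma$.

(ii) By (7) and (i), a solution $x$ lies in $\Gamma$. Then $\|x\|<1$, so $Nx=0$. But at $z=ru(r^2)\in\Gamma$ we have

$$Nz=-c(r^2)(2-r)\,u(r^2)\ne0. \tag{10}$$

(iii) Fix $z=ru(r^2)\in\Gamma$, and evaluate $c,\sigma,u,u'$ at $r^2$. Write $v=\alpha u+w$ with $w\perp u$. By (9) and the inequality $r(2-r)\ge r^2$,

$$
\begin{aligned}
\langle N_0'(z)v,v\rangle&=c\|v\|^2+8c\sigma^2r(2-r)\alpha^2-4cr\alpha\langle u',w\rangle\\
&\ge c\|v\|^2+8c(\sigma r\alpha)^2-4c\,|\sigma r\alpha|\,\|w\|\\
&\ge c\|v\|^2-\tfrac c2\|w\|^2\ \ge\ \tfrac c2\|v\|^2 .
\end{aligned}
$$

On the ball of radius $t$ about $z$ in $U$, the map $x\mapsto\operatorname{dist}(x,\Gamma)^2x$ has Lipschitz constant at most $2t+t^2$. By continuity of $N_0'$ and by (10), there is therefore an open ball $V_z\subset U$, centered at $z$ and of radius $t_z\in(0,1]$, on which

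$$\langle Nx-Ny,x-y\rangle\ge\tfrac c4\|x-y\|^2\qquad\text{and}\qquad\|Nx\|\le3c.$$

Since $c\le e^{-4}<1/36$, we have $9c^2\le c/4$. So (8) holds for all $x,y\in V_z$.

Finally put

$$\rho(x)=\sup_{z\in\Gamma}\ \max\{t_z-\|x-z\|,\,0\}.$$

This function is $1$-Lipschitz, takes values in $[0,1]$, and is positive on $\Gamma$. If $\|x-y\|<\rho(x)$, then $x$ and $y$ lie in a common $V_z$. ∎

Fix $m\ge1$ and $\varepsilon=1/(6m)$. For $x=(x_1,\dots,x_m)\in U^m$ define

$$\varphi_1(x)=1,\qquad\varphi_j(x)=\varepsilon\min_{l<j}\rho(x_l)\quad(2\le j\le m),$$

$$S_jx=\big(x_1,\dots,x_{j-1},\ \varphi_j(x)^2Nx_j,\ 0,\dots,0\big)\in H^m.$$

Each $S_j$ is Lipschitz. Call a pair $x,y\in U^m$ *$j$-bad* if $\langle S_jx-S_jy,x-y\rangle<0$. The next lemma shows that a $j$-bad pair is far apart in the $j$th coordinate and very close in all earlier ones, with distances measured against $\rho$.

**Lemma 4** *If the pair $x,y$ is $j$-bad, then*

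$$\|x_j-y_j\|\ge\rho(x_j), \tag{11}$$

$$\|x_l-y_l\|<3\varepsilon\max\{\rho(x_l),\rho(y_l)\}\qquad\text{for all }l<j. \tag{12}$$

*Proof* Put $a=\varphi_j(x)$, $b=\varphi_j(y)$ and $\Delta=(\sum_{l<j}\|x_l-y_l\|^2)^{1/2}$. Then $|a-b|\le\varepsilon\Delta$, and

$$\langle S_jx-S_jy,x-y\rangle=\Delta^2+E,\qquad E=\langle a^2Nx_j-b^2Ny_j,\,x_j-y_j\rangle.$$

Suppose that (11) fails. Let $\tau=\max\{\|Nx_j\|,\|Ny_j\|\}\,\|x_j-y_j\|$. We use (8) and the identity

$$a^2Nx_j-b^2Ny_j=\tfrac{a^2+b^2}2(Nx_j-Ny_j)+\tfrac{a^2-b^2}2(Nx_j+Ny_j).$$

They give

$$E\ge\tfrac{a^2+b^2}2\tau^2-|a^2-b^2|\,\tau\ge\Big(\tfrac{(a+b)\tau}2\Big)^2-2\varepsilon\Delta\,\tfrac{(a+b)\tau}2\ge-\varepsilon^2\Delta^2 .$$

Hence $\Delta^2+E\ge0$, and the pair is not $j$-bad. This proves (11).

Next, $\|N\|\le2$ and $\|x_j-y_j\|\le2$ give $|E|\le8\max\{a,b\}^2$. For a $j$-bad pair it follows that $\Delta<3\max\{a,b\}$. This implies (12), by the definition of $\varphi_j$. ∎

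**Lemma 5**

(i) *On every set of at most $m$ points of $U^m$, at least one $S_j$ is monotone.*

(ii) *For every $\alpha\in\mathbb R^m_+\setminus\{0\}$, the problem $\mathrm{VI}(\sum_j\alpha_jS_j,U^m)$ has no solution.*

*Proof* (i) Suppose that a set of at most $m$ points contains a $j$-bad pair for each $j$. Choose one such pair for each $j$ and regard it as an edge labeled $j$. This gives a multigraph without loops, with $m$ edges and at most $m$ vertices. It must contain a cycle, possibly consisting of two parallel edges.

Let $l$ be the smallest label on the cycle, and let $x,y$ be the ends of that edge. The rest of the cycle is a path $x=p^0,p^1,\dots,p^n=y$, where $1\le n<m$ and all labels exceed $l$.

Put $R=\max_i\rho(p^i_l)$. By (12), $R>0$ and $\|p^i_l-p^{i-1}_l\|<3\varepsilon R$ for each $i$. So any two of the points $p^i_l$ are at distance less than $3m\varepsilon R=R/2$. Since $\rho$ is $1$-Lipschitz, we obtain

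$$\|x_l-y_l\|<R/2<\rho(x_l).$$

This contradicts (11) for the $l$-bad pair $x,y$.

(ii) Let $x$ be a solution, and let $j$ be the largest index with $\alpha_j>0$. For $l<j$, condition (7) in the $l$th factor reads

$$\alpha_l\varphi_l(x)^2Nx_l+\Big(\sum_{i>l}\alpha_i+\theta_l\Big)x_l=0,\qquad\theta_l\ge0.$$

The coefficient of $x_l$ is positive. If $\alpha_l\varphi_l(x)^2=0$, then $x_l=0\in\Gamma$. Otherwise $x_l\in\Gamma$ by Lemma 3(i).

It follows that $\varphi_j(x)>0$. The $j$th component of the operator at $x$ is $\alpha_j\varphi_j(x)^2Nx_j$, a positive multiple of $Nx_j$. So $x_j$ solves $\mathrm{VI}(N,U)$, contrary to Lemma 3(ii). ∎

To handle arbitrary cones we must also exclude combinations with a negative coefficient. For this we need a monotone operator whose negative has an unsolvable variational inequality. The existence of such examples follows from the theorem of Ernst and Théra [5]. Here is an explicit one.

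**Lemma 6** *Let $W$ be the closed unit ball of $L^2(0,1)$, and let $(Mw)(t)=t\,w(t)+\frac{1-t}2$. Then $M$ is monotone and Lipschitz, and $\mathrm{VI}(-M,W)$ has no solution.*

*Proof* Only the last statement needs proof. By (7), a solution satisfies $(\theta-t)w(t)=(1-t)/2$ almost everywhere, for some $\theta\ge0$. If $\theta<1$, the singularity at $t=\theta$ prevents $w$ from being in $L^2$. If $\theta\ge1$, then $|w|\le\frac12$, so $\|w\|<1$, and (7) forces $\theta=0$. Both cases are impossible. ∎

**Theorem 3** *For every $m\ge1$ there are a nonempty bounded closed convex subset $A$ of a separable Hilbert space $X$ and Lipschitz operators $T_1,\dots,T_m:A\to X$ such that:*

(i) *on every set of at most $m$ points of $A$, at least one $T_j$ is monotone;*

(ii) *$\mathrm{VI}(\sum_j\alpha_jT_j,A)$ has no solution for any $\alpha\in\mathbb R^m\setminus\{0\}$.*

*Proof* Let $X=H^m\times L^2(0,1)^m$ and $A=U^m\times W^m$. Define

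$$T_j(x,w)=\big(S_jx,\ (0,\dots,0,Mw_j,0,\dots,0)\big),$$

with $Mw_j$ in the $j$th place. Statement (i) follows from Lemma 5(i) and the monotonicity of $M$.

For (ii), suppose that $(x,w)$ is a solution. If some $\alpha_j<0$, then $w_j$ solves $\mathrm{VI}(-M,W)$, contrary to Lemma 6. Otherwise $\alpha\in\mathbb R^m_+\setminus\{0\}$, and $x$ contradicts Lemma 5(ii). ∎

We can now state the complete answer. Here $d(K)$ may be infinite.

**Theorem 4** *Let $K$ be a proper convex cone with $0\in K$ and nonempty interior in a real topological vector space $Y$. For an integer $k\ge1$, the following are equivalent.*

(a) *$k\ge d(K)+1$.*

(b) *Every bifunction $g$ with values in $Y$ that has $(Q_k)$, is $K$-convex in the second argument, and satisfies $g(x,x)\in K\cap(-K)$ for all $x$, is $K$-essentially quasimonotone.*

(c) *(VEP) has a solution for all $X,A,g,h$ such that (A1)–(A3) hold and $g$ has $(Q_k)$.*

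(d) *(VEP) has a solution whenever $A$ is a nonempty bounded closed convex subset of a Hilbert space, $h=0$, and $g$ has $(Q_k)$ and is a finite sum*

$$g(x,y)=\sum_j\langle T_jx,y-x\rangle\,e_j \tag{13}$$

*with Lipschitz operators $T_j$ and vectors $e_j\in Y$.*

*Proof* Theorem 1 gives (a)⇒(b), and Theorem A gives (b)⇒(c). The data in (d) satisfy (A1)–(A3) for the weak topology, with $C=A$. So (c)⇒(d).

Suppose that (a) fails, so that $d(K)\ge k$. Fix $e\in\operatorname{int}K$. Choose linearly independent $\xi_1,\dots,\xi_k\in K^*$, normalized by $\xi_i(e)=1$, and vectors $e_1,\dots,e_k\in Y$ with $\xi_i(e_j)=\delta_{ij}$. Replacing $e_k$ by $e-\sum_{j<k}e_j$ preserves these relations. So we may assume $\sum_je_j=e$.

Take $A$ and $T_1,\dots,T_k$ from Theorem 3 with $m=k$, and define $g$ by (13). Given $k$ points of $A$, choose $i$ such that $T_i$ is monotone on them. By (2), the functional $\xi_i$ is nonpositive on the sum in (1). Hence $g$ has $(Q_k)$.

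Suppose that $\bar x$ solves (VEP) with $h=0$. By Lemma 1(ii), some $\xi\in K^*\setminus\{0\}$ is nonnegative on the convex set $g(\bar x,A)$. Thus $\bar x$ solves $\mathrm{VI}(\sum_j\xi(e_j)T_j,A)$. The coefficients do not all vanish, since their sum is $\xi(e)>0$. This contradicts Theorem 3(ii), so (d) fails. ∎

We finish with the strong problem. The natural counterpart of (1) has $K\setminus\{0\}$ in place of $\operatorname{int}K$. It does not guarantee a strong solution, even when it is imposed for every $k$.

**Theorem 5** *Let $K=\mathbb R^2_+$. There are a nonempty bounded closed convex subset $A$ of a Hilbert space and Lipschitz operators $T_1,T_2$ on $A$ such that $g(x,y)=(\langle T_jx,y-x\rangle)_{j=1,2}$ has the following properties.*

(i) *$\sum_i\lambda_ig(x_i,\sum_j\lambda_jx_j)\notin K\setminus\{0\}$ for all finite families of points of $A$ and all convex weights.*

(ii) *For each $x\in A$ there is $y\in A$ with $g(x,y)\in-K\setminus\{0\}$.*

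*Proof* Let $A=[0,1]\times U$, and with $N$ from Lemma 3 define

$$T_1(t,w)=\Big(t-1,\ \tfrac1{18}\big(t^3Nw-t^2(1-t)w\big)\Big),\qquad T_2(t,w)=\Big(t,\ \tfrac1{18}t^3w\Big).$$

(i) Let $z=(t,w)$, $y=(s,v)$ and $\mu=\max\{s,t\}$. We have

$$
\begin{aligned}
\langle t^3w-s^3v,w-v\rangle&=\tfrac{t^3+s^3}2\|w-v\|^2+\tfrac{t^3-s^3}2\langle w+v,w-v\rangle\\
&\ge\tfrac{\mu^3}2\|w-v\|^2-3\mu^2|t-s|\,\|w-v\|\\
&\ge\tfrac{\mu^3}4\|w-v\|^2-9(t-s)^2 .
\end{aligned}
$$

Therefore

$$\langle T_2y-T_2z,y-z\rangle\ge\tfrac12(t-s)^2+\tfrac{t^3}{72}\|w-v\|^2\ge\tfrac{t^3}{72}\|y-z\|^2.$$

We claim that for each $z$ there is $\theta>0$ such that $T=\theta T_1+T_2$ satisfies $\langle Ty-Tz,y-z\rangle\ge0$ for all $y\in A$. If $t>0$, this follows from the last estimate because $T_1$ is Lipschitz. If $t=0$, then

$$\langle T_1y-T_1z,y-z\rangle=s^2+\tfrac{s^2}{18}\langle sNv-(1-s)v,\,v-w\rangle\ge s^2-\tfrac4{18}s^2\ge0,$$

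so any $\theta>0$ works.

Now apply (3) at the barycenter, with the strictly positive functional $(\theta,1)$. This gives (i).

(ii) Suppose that $x=(t,w)$ admits no such $y$. By Lemma 1(ii), $x$ solves $\mathrm{VI}(\alpha T_1+(1-\alpha)T_2,A)$ for some $\alpha\in[0,1]$.

The first component of this operator at $x$ is $t-\alpha$, which forces $t=\alpha$. The second component is then $t^4Nw/18$. By Lemma 3(ii), we must have $t=0$. But then $g(x,(1,w))=(-1,0)\in-K\setminus\{0\}$, a contradiction. ∎

*Remark 2* The infinite dimension of $X$ is essential in Theorems 3 and 5. On a compact convex set in finite dimensions, the variational inequality of every continuous operator is solvable [7]. Also, Theorem 4 concerns exact solutions. The number of points needed to guarantee approximate solutions is a separate question, which is not treated here.
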